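# The long-time diffuson of the unitary Keldysh sigma-model to all orders of the loop expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the loop expansion of the Keldysh sigma-model for a driven Hamiltonian from the Gaussian unitary ensemble. For a linear drive, Ivanov and Skvortsov found numerically that the four-loop correction to the energy-diffusion coefficient vanishes. We determine the whole long-time exponent of the diffuson: at every fixed loop order, $\ln\mathcal D_\eta(t)=-2\alpha t(1-\cos\eta)$, up to an error bounded by a power of $\ln t$. Within the loop expansion, all even cumulants of the transferred energy therefore grow at the same rate $2\alpha$. For real $\eta$, the formula extends to smooth monotonic drives whose velocity varies on the scale $t$ and stays away from zero. We also prove that every diagram for the diffusion coefficient converges absolutely, and that these diagrams cancel at each order.

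## I. Introduction

Consider the equation $i\partial_t\Psi=H(\varphi(t))\Psi$, where $H(\varphi)$ runs along a straight line in the space of large matrices of the Gaussian unitary ensemble. We set the mean level spacing to one and normalize $\varphi$ so that the parameter $\alpha=\pi\overline{(\partial E_n/\partial t)^2}$ equals $\dot\varphi^2$.

Under a linear drive the energy spreads diffusively. Wilkinson [1] found the diffusion coefficient $D=\alpha$ for both large and small $\alpha$. Skvortsov [2] derived a Keldysh sigma-model for the problem, which produces the series
$$
D(\alpha)=\alpha\Big(1+\sum_{L=2,4,\dots}d_L\,\pi^{-L}\alpha^{-L/3}\Big),\tag{1}
$$
and conjectured that all corrections vanish. The equality $d_2=0$ was obtained in [2,3]. Ivanov and Skvortsov [4] reduced the model to a quartic theory and found $|d_4|<3\times10^{-4}$ by Monte Carlo integration. They left the convergence of the higher diagrams as a conjecture. Their later account [5] also stops at four loops.

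The diffusion coefficient describes only the $\eta^2$ term of the diffuson $\mathcal D_\eta(t)$, the Fourier transform of the kernel that evolves the energy distribution [4]. Here we find the long-time exponent at all orders in $\eta$ and in the number of loops. We count loops by a formal parameter $h$, whose physical value is $1/2\pi$, and put
$$
F(\eta)=\frac{\sin^2\pi h\eta}{\pi^2h^2},\qquad F(\eta)\big|_{h=1/2\pi}=2(1-\cos\eta).\tag{2}
$$
We write $A=\tilde O(B)$ if every coefficient of $A$ in powers of $h$ is bounded by $CB\ln^Ct$ for large $t$. The constant $C$ may depend on the order.

**Theorem 1.** *For a linear drive,*
$$
\ln\mathcal D_\eta(t)=-\alpha t\,F(\eta)+\tilde O(1),\tag{3}
$$
*uniformly for $\eta$ in bounded subsets of $\mathbb C$ and $\alpha$ in compact subsets of $(0,\infty)$. The same holds for the pro-diffuson $\mathcal D^*_\eta(t)$ of [4].*

**Theorem 2.** *At every loop order, each diagram contributing to (1) converges absolutely, and $d_L=0$.*

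**Theorem 3.** *Let $\varphi(x)=t\,\phi(x/t)$, where $\phi'\ge c_0>0$ and $\phi'$ is smooth and bounded together with each of its derivatives. Put $\alpha(x)=\varphi'(x)^2$. For bounded real $\eta$, the diffuson between times $0$ and $t$ satisfies*
$$
\ln\mathcal D_\eta(t,0)=-F(\eta)\int_0^t\alpha(x)\,dx+\tilde O(1).
$$

Thus the $L$-loop diagrams contribute to the growth rate of exactly one cumulant, that of order $L+2$, and give it the value $2\alpha$. These are the cumulant rates of a particle hopping between neighboring levels at rate $\alpha$ in each direction. Such ladder models have been proposed and tested numerically for driven random matrices [6].

All three theorems concern the diagram series of [4], order by order. We claim no uniformity in $L$.

The proof compares this series with one on a circle, which can be summed exactly by means of Gaudin's commuting Hamiltonians [7]. Two ideas are borrowed at this step. Commuting sums of symmetrizers, and the link between Gaudin operators and Calogero–Moser matrices, come from Mukhin, Tarasov and Varchenko [8]; see also [9]. Solutions fixed by a rotation of the marked points were studied by Purbhoo [10] in the related Wronski problem. Apart from Gaudin's commutativity, we prove the identities we need.

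Section II states the diagram rules, and Section III rewrites the series in terms of connected clusters. Section IV introduces the model on a circle. Theorems 1 and 2 are proved in Section V, and Theorem 3 in Section VI. Section VII discusses the results. The Appendices contain the combinatorial estimates and the algebra.

## II. Keldysh sigma-model and its diagrams

In the Dyson–Maleev variables of [4], the action is
$$
\frac\pi2\int\bar b_{12}\big[\partial_1+\partial_2+(\varphi_1-\varphi_2)^2\big]b_{21}-\frac\pi8\int(\varphi_1-\varphi_2)(\varphi_3-\varphi_4)\,b_{12}\bar b_{23}b_{34}\bar b_{41}.
$$
The pro-diffuson $\mathcal D^*$ and the diffuson $\mathcal D$ are the correlators $\langle b\,\bar b\rangle$ and $\langle(b-b\bar bb/4)\,\bar b\rangle$, with the factor $(2/\pi)\delta(\eta-\eta')$ removed. Until Section VI we take $\varphi(x)=\sqrt\alpha\,x$.

We describe the diagrams in a form that also allows higher vertices. Let $X\subset\mathbb R$ be a set of $p$ points, and let $\tau$ be a permutation of $X$ without fixed points.

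- The *vertices* are the cycles $v$ of $\tau$.
- The *lines* are the open intervals between consecutive points. Their lengths are $T_1,\dots,T_{p-1}$.
- The *hull* is $[\min X,\max X]$. Its length is $\ell$.
- The *route* starts to the left of $X$ and moves to the right at unit speed. On arriving at $x\in X$, it jumps to $\tau(x)$ and continues from there.

We call $(X,\tau)$ a *diagram* if the route passes through every line. Let $f(x)$ be the time at which it passes $x$, so that $f(x)=x$ outside the hull. Define
$$
\xi(x)=x-f(x),\qquad S=\int\xi^2dx,\qquad L=\sum_v(|v|-1),\qquad \varepsilon=\sum_v(|v|-2).
$$
The function $\xi$ has a constant value $\xi_i$ on the $i$th line. Since $f$ preserves measure, $\int\xi=0$.

The order $L$ is even. Indeed, close the real axis into a circle with $p$ arcs. Both the natural order and the route permute the arcs in a single cycle, and these two cycles differ by $\tau$.

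A diagram with $\varepsilon=0$ is a *chord diagram*. The Wick contractions of the quartic action are exactly the chord diagrams. Each contraction has two threads of time arguments, and causality forbids closed threads [4]. One thread gives the natural order of the lines and the other gives the route. Each vertex carries the coefficient $2(\pi\alpha/8)(2/\pi)^2=2\alpha h$. Hence
$$
\mathcal D^*_\eta(t)=\sum\!\!\int(2\alpha h)^L\prod_{x\in X}\zeta(x-)\;\exp\Big(-\alpha\int_0^t\zeta^2dx\Big),\qquad \zeta=\eta+\xi.\tag{4}
$$
Here we sum over chord diagrams in $(0,t)$, including the empty one, and integrate over their points. The symbol $\zeta(x-)$ denotes the limit from the left.

The full diffuson $\mathcal D_\eta(t)$ contains in addition the *pinned* chord diagrams, for which $\max X=t$. In these, the chord $\{x,t\}$ comes from $-b\bar bb/4$ and carries the factor $-h$ instead of $2\alpha h\,\zeta(x-)\zeta(t-)$. At finite $t$, every coefficient of these series is a finite sum of proper integrals.

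A diagram is *irreducible* if no nonempty proper initial segment of $X$ is invariant under $\tau$. The coefficients in (1) are [4]
$$
d_L=-\sum_\sigma K^{(\sigma)},\qquad K^{(\sigma)}=\int_{\mathbb R_+^{2L-1}}dT\;e^{-S}\sum_k\prod_{i\ne k}\xi_i,\tag{5}
$$
where $\sigma$ runs over the types of irreducible chord diagrams of order $L$.

## III. Expansion in connected clusters

Two vertices *cross* if there are points $x<y<x'<y'$ with $x,x'$ in one and $y,y'$ in the other. This relation splits $(X,\tau)$ into connected components. Any two components are *compatible*: either their hulls are disjoint, or one hull lies inside a line of the other component.

Take a component whose hull contains no other points. The route enters this hull on the left and leaves it on the right. It covers the hull if and only if the component is itself a diagram, and it then spends the time $\ell$ there. Removing such components one at a time shows that $(X,\tau)$ is a diagram exactly when all its components $c$ are, and that $\xi=\sum_c\xi_c$.

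Let $\xi_{c'c}$ be the value of $\xi_{c'}$ on the line of $c'$ containing the hull of $c$, or zero if there is no such line. Put $\eta_c=\eta+\sum_{c'}\xi_{c'c}$. The same removal gives, for any function $V$,
$$
\int[V(x,\eta+\xi)-V(x,\eta)]\,dx=\sum_c\int[V(x,\eta_c+\xi_c)-V(x,\eta_c)]\,dx.\tag{6}
$$
In particular, $\int_0^t\zeta^2=\eta^2t+\sum_cS(c)$. The integrand of (4) is therefore $e^{-\alpha\eta^2t}\prod_cw_0(c;\eta_c)$, where
$$
w_0(c;\zeta)=(2\alpha h)^Le^{-\alpha S}\prod_{x\in X}\big(\zeta+\xi(x-)\big).
$$
We set $w_0=0$ on diagrams with $\varepsilon>0$ and on pinned diagrams.

Put $M=\ln^2t$. A *polymer* is a connected diagram with $S\le M$ and $\ell<t$, placed on the circle $\mathbb T=\mathbb R/t\mathbb Z$. The measure $dc$ consists of the sum over types and the integrals over the $T_i$ and the position. Pinned polymers form a separate species whose position is fixed.

A *weight* $w(c;\zeta)$ is $h^{L(c)}$ times a smooth function of $\zeta$. Define
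$$
\Xi[w]=\sum_{m\ge0}\frac1{m!}\int_{\text{compatible}}dc_1\cdots dc_m\prod_iw(c_i;\eta_{c_i}).
$$
We say that $w$ is *dominated* by $u(c)$ if, for each fixed $j\ge0$, we have $\partial_\zeta^jw=\tilde O(u(c))$ whenever $\zeta-\eta$ is real and $|\zeta-\eta|\le M\ell^{-1/2}$. We shall use the functions
$$
\bar w(c)=t^{-\varepsilon}(1+\ell^{-1/2})^p\prod_i(1+|\xi_i|),\qquad 
\nu(c)=\begin{cases}\ell+\ell^{-1/2},&\varepsilon=0,\\ t,&\varepsilon>0.\end{cases}
$$
Note that $\nu\ge\max(1,\ell)$. The next two lemmas are proved in Appendices A and B.

**Lemma 1.** *For each type of polymer, $\int\bar w\,\nu\,dT=\tilde O(1)$.*

**Lemma 2.** *Suppose that $w$ and $w'$ are dominated by $\bar w$, and that $w-w'$ is dominated by $u$. Then*
$$
\ln\Xi[w]=\tilde O(t),\qquad \ln\Xi[w]-\ln\Xi[w']=\tilde O\Big(\int u\,dc\Big).
$$

The weight $w_0$ and the weights of the pinned polymers are dominated by $\bar w$.

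In $e^{\alpha\eta^2t}\mathcal D_\eta(t)$, the diagrams having a component with $S>M$ contribute $O(t^Ce^{-\alpha M})$ at each order. We call such errors, smaller than any power of $t$, *negligible*. They remain negligible after taking the logarithm, because all coefficients grow at most polynomially in $t$.

What remains differs from $\Xi[w_0]$ in two ways. It includes the pinned polymers, and it excludes ordinary polymers whose hull contains $0$. These differences have $\int u\,dc$ bounded by $\int\bar w\,dT$ and $\int\bar w\,\ell\,dT$, respectively. The two lemmas give
$$
\ln\mathcal D_\eta(t)=-\alpha\eta^2t+tB(\eta)+\tilde O(1),\qquad B(\eta):=\frac1t\ln\Xi[w_0]=\tilde O(1),\tag{7}
$$
and the same for $\mathcal D^*$. The coefficient $B_L$ of $h^L$ in $B$ depends on $t$ and is a polynomial in $\eta$ of degree at most $2L$.

## IV. An exactly summable series on a circle

Now take $X\subset\mathbb T$, and call $(X,\tau)$ a diagram if the route is a single closed path covering the circle. The passage time $f$ is defined modulo $t$ and up to an additive constant. Put $\zeta(x)=x-f(x)$, and let $\langle\cdot\rangle$ denote the uniform average over that constant.

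With $\kappa=2\pi/t$ and two complex parameters $a_\pm$, define
$$
y_\pm(\zeta)=e^{\pm i\kappa\zeta}-1,\qquad V_k(\zeta_1,\dots,\zeta_k)=\sum_\pm a_\pm\prod_{i=1}^ky_\pm(\zeta_i),
$$
$$
Z=\sum\!\!\int\Big\langle\exp\Big(\int_{\mathbb T}V_1(\zeta)\,dx\Big)\prod_vh^{|v|-1}V_{|v|}\big(\zeta(x-):x\in v\big)\Big\rangle.\tag{8}
$$
The sum includes vertices of all sizes $|v|\ge2$.

**Lemma 3.** *For every $t>0$, as a formal series in $h$,*
$$
Z=\frac1t\int_0^td\zeta\;\frac{g_++g_-}{y_++y_-}\;e^{t(a_+g_++a_-g_-)},\qquad g_\pm=\frac2{ht}\operatorname{artanh}\frac{ht\,y_\pm(\zeta)}2.\tag{9}
$$

The proof is in Appendix C. It represents $Z$ as a limit of traces of commuting operators multiplied by a rotation. The rotation permutes their common eigenvectors, so only the eigenvectors it fixes contribute.

## V. Long-time diffuson and the diffusion coefficient

Fix a real $\theta$ and choose $a_\pm=\alpha\kappa^{-2}e^{\mp i\kappa\theta}$. Then
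$$
V_1(\zeta)=2\alpha\kappa^{-2}\,[\cos\kappa(\zeta-\theta)-\cos\kappa\theta],
$$
$$
V_2(\zeta_1,\zeta_2)=-8\alpha\kappa^{-2}\sin\frac{\kappa\zeta_1}2\,\sin\frac{\kappa\zeta_2}2\,\cos\kappa\Big(\frac{\zeta_1+\zeta_2}2-\theta\Big).
$$
For bounded $\zeta$, we have $V_1=\alpha\theta^2-\alpha(\zeta-\theta)^2+O(t^{-2})$. We evaluate both (8) and (9) at large $t$.

### A. Reduction to polymers

Define the hull of a component on the circle as the complement of its longest gap. Components are again compatible. Indeed, if $c'$ lies in a gap of $c$ that is not the longest, this gap is shorter than $t/2$ and contains the hull of $c'$. If each lies in the longest gap of the other, their hulls are disjoint.

The decomposition of Section III thus applies. We may write $\zeta=\eta+\xi$ with $\xi=\sum_c\xi_c$, and average over $\delta=\eta-\theta\in[-t/2,t/2]$.

Let $\|\cdot\|$ be the distance to $t\mathbb Z$. For diagrams with at most $P$ points, $P\ge3$, we claim that
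$$
\int_{\mathbb T}\|\delta+\xi\|^2dx\;\ge\;C_P^{-1}\int_{\mathbb T}(\delta+\xi)^2dx=C_P^{-1}\Big(\delta^2t+\sum_cS(c)\Big).\tag{10}
$$
Each hull has length at most $t-t/P$, so $|\xi|\le t-t/P$. If $|\delta|\le t/2P$, the inequality holds pointwise.

Otherwise, consider the maximal hulls and the gaps between them. The longest of these arcs, shortened if it is a gap, gives an arc $I$ invariant under $x\mapsto x-\xi(x)$, with $t/P\le|I|\le t-t/P$. For $x\in I$ we have $\|\delta+\xi(x)\|\ge\operatorname{dist}(x+\delta,I)$. The set $(I+\delta)\setminus I$ has measure $\min(|\delta|,|I|,t-|I|)\ge t/2P$. So the left side of (10) is at least a constant times $t^3$, while $|\delta+\xi|\le2t$. This proves the claim.

Since $V_1(\theta)-V_1(\zeta)\ge(4\alpha/\pi^2)\|\zeta-\theta\|^2$, the terms with $|\delta|>1$ or with some $S(c)>M$ are negligible in $e^{-\alpha\theta^2t}Z$. Up to these terms, (6) gives
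$$
tZ=\int_{\theta-1}^{\theta+1}e^{tV_1(\eta)}\,\Xi[w_1]\,d\eta,\tag{11}
$$
where $w_1$ vanishes on pinned polymers and otherwise equals
$$
w_1(c;\zeta)=\mathbf 1[t-\ell>\max_iT_i]\;e^{E(\zeta)}\prod_vh^{|v|-1}V_{|v|}\big(\zeta+\xi(x-):x\in v\big),
$$
$$
E(\zeta)=\int[V_1(\zeta+\xi)-V_1(\zeta)]\,dx=\int dx\,\xi^2\int_0^1(1-s)V_1''(\zeta+s\xi)\,ds.
$$

### B. Comparison of the weights

Both $w_0$ and $w_1$ are entire in $\zeta$. By Cauchy's estimates, it suffices to bound them for $|\operatorname{Im}\zeta|\le C$ and $|\zeta|\le C+M\ell^{-1/2}$. In this strip the explicit formulas give
$$
|V_k|\le Ct^{2-k}\prod_i|\zeta_i|,\qquad |V_2+2\alpha\zeta_1\zeta_2|\le C|\zeta_1\zeta_2|\,\frac{1+|\zeta_1|+|\zeta_2|}t,
$$
$$
|E|\le CS,\qquad |E'|\le CS/t,\qquad |E+\alpha S|\le CS\,\frac{1+|\zeta|+\ell}t.
$$
Moreover, $\operatorname{Re}E\le C$. For $\ell\le1$ this follows from $S\le1$. For $\ell\ge1$ it follows from $E(\theta)\le0$ and $|E(\zeta)-E(\theta)|\le CM^2/t$. Hence $w_1$ is dominated by $\bar w$.

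The difference $w_1-w_0$ is dominated by $\bar w\nu/t$. If $\varepsilon>0$ or the indicator vanishes, this holds because $\nu\ge t/2$. Otherwise we compare the factors one at a time, using $1+|\zeta|+\ell=\tilde O(\nu)$. The minus sign in $V_2$ drops out because $L$ is even. Lemmas 1 and 2 now give
$$
\ln\Xi[w_1]=tB(\eta)+\tilde O(1),\tag{12}
$$
uniformly for bounded complex $\eta$.

### C. The saddle point

Let $\Phi(\eta)=-\alpha(\eta-\theta)^2+O(h)$ and $r(\eta)$ be series in $h$ whose coefficients are holomorphic in $|\eta-\theta|<2$. Suppose that both are $\tilde O(1)$ there, and that $r=O(1/t)$ at $h=0$. Let $\eta_*=\theta+O(h)$ be the formal critical point of $\Phi$, and write $\operatorname{crit}\Phi=\Phi(\eta_*)$. Then
$$
\ln\int_{\theta-1}^{\theta+1}e^{t\Phi+r}d\eta=t\operatorname{crit}\Phi+\tilde O(1).\tag{13}
$$
To see this, shift the integration variable by $\eta_*-\theta=\tilde O(1)$. Order by order, this adds only boundary terms, which are negligible. After the shift,
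$$
\Phi(\eta_*+u)=\Phi(\eta_*)-\alpha u^2+hu^2\,\tilde O(1).
$$
Since the Gaussian moments of $tu^2$ are bounded, (13) follows.

By (11) and (12), formula (13) applies to $te^{-\alpha\theta^2t}Z$ with $\Phi=-\alpha(\eta-\theta)^2+B(\eta)$.

It also applies to (9). At each order, the integrand is $e^{tV_1(\zeta)}$ times a polynomially bounded function, so we may restrict to $|\zeta-\theta|\le1$. The prefactor is $1+O(h)$, with coefficients polynomial in the bounded quantities $ty_\pm$. Put
$$
\chi(\zeta)=\frac{\arctan\pi h\zeta}{\pi h}.
$$
Then
$$
g_\pm=\pm i\kappa\,\chi\Big(\frac{y_\pm}{\pm i\kappa}\Big)=\pm i\kappa\,\chi(\zeta)-\tfrac12\kappa^2\zeta^2\chi'(\zeta)+O(\kappa^3),
$$
and therefore
$$
a_+g_++a_-g_-=2\alpha\theta\,\chi(\zeta)-\frac{\alpha\zeta^2}{1+\pi^2h^2\zeta^2}+O(1/t).
$$
The formal substitution $\eta=\chi(\zeta)$ preserves critical values and turns the main term into $2\alpha\theta\eta-\alpha F(\eta)$. Equating the two evaluations of $Z$ gives, for every real $\theta$,
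$$
\operatorname{crit}\big[2\alpha\theta\eta-\alpha\eta^2+B(\eta)\big]=\operatorname{crit}\big[2\alpha\theta\eta-\alpha F(\eta)\big]+\tilde O(1/t).\tag{14}
$$

The coefficient of $h^L$ on the left is $B_L(\theta)$ plus a fixed polynomial in the derivatives at $\theta$ of the $B_{L'}$ with $L'<L$. The right side has the same form, with $\alpha\eta^2-\alpha F$ in place of $B$. The coefficients of both series are polynomials in $\eta$ of bounded degree, so finitely many values of $\theta$ control them and all their derivatives. Induction on $L$ yields
$$
B(\eta)=\alpha\eta^2-\alpha F(\eta)+\tilde O(1/t).\tag{15}
$$
All bounds were uniform for $\alpha$ in compact subsets of $(0,\infty)$. Together with (7), this proves Theorem 1. ∎

### D. The coefficients $d_L$

Absolute convergence of (5) is proved in Appendix A. Every diagram in (4) is a sequence of irreducible blocks, each of weight $(2\alpha h)^Le^{-\alpha S}\,\eta\prod_i(\eta+\xi_i)$. Reflection of a block preserves $\ell$ and $S$ and changes the signs of its $2L-1$ numbers $\xi_i$. So the sum over blocks of given length is $O(\eta^2)$.

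Consequently, the coefficient of $h^L\eta^2$ in $t^{-1}\ln\mathcal D^*_\eta(t)$ at $\alpha=1$ is
$$
2^L\sum_\sigma\int dT\,(1-\ell/t)_+\,e^{-S}\sum_k\prod_{i\ne k}\xi_i .
$$
By dominated convergence it tends to $-2^Ld_L$. By Theorem 1 it tends to zero for $L\ge2$, since $h^L$ occurs in $F$ only with $\eta^{L+2}$. This proves Theorem 2. ∎

## VI. Monotonic dependence of $\varphi(t)$

Let $\varphi$ be as in Theorem 3, and put $\psi(x)=\varphi(x+\eta/2)$. The diagram rules are those of Section II, with $\sqrt\alpha\,\zeta(x)$ replaced by $\psi(x)-\psi(x-\zeta(x))$. The empty diagram gives $\exp[-\eta^2\int_0^t\alpha\,dx+O(1)]$. By (6), a component has the weight
$$
w_\varphi(c;\zeta)=(2h)^Le^{E}\prod_{x\in X}\big[\psi(x)-\psi(x-\zeta-\xi(x-))\big].
$$
Since $f$ preserves measure, the exponent can be written, as in Hoeffding's covariance identity, in the form
$$
E=-2\int\psi(x)\,[\psi(x-\zeta)-\psi(f(x)-\zeta)]\,dx=-2\iint\psi'(u)\psi'(v-\zeta)\,\mu(u,v)\,du\,dv.
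$$
Here all variables range over the hull, and
$$
\mu(u,v)=|\{x:x>u,\ x>v\}|-|\{x:x>u,\ f(x)>v\}|\ \ge0.
$$
The case $\psi(x)=x$ shows that $2\iint\mu=S$. Hence $E\le-c_0^2S$, and components with $S>M$ are again negligible.

The function $\psi'$ is bounded, and its derivatives are $O(1/t)$. Write each vertex factor as $z\int_0^1\psi'(x-sz)\,ds$, with $z=\zeta+\xi(x-)$. It follows that $w_\varphi$ is dominated by $\bar w$. If $x_0$ is within distance $d$ of the hull, it also follows that $w_\varphi-w_0|_{\alpha=\alpha(x_0)}$ is dominated by $\bar w(\nu+d)/t$. As before, pinned polymers change the logarithm by $\tilde O(1)$.

Now use the cluster formula (B1), with all hulls inside $(0,t)$. In a cluster $c_1,\dots,c_m$, take $x_0$ to be the left end of $c_1$. The cluster contributes only if the union of its hulls is connected, so $d\le\sum_j\ell(c_j)$.

Freeze $\alpha$ at $\alpha(x_0)$ in all $m$ weights. The error is bounded by the right side of (B2), with all $u_i=\bar w$, times $\sum_j\nu(c_j)/t$. Root the trees at $c_j$ in the $j$th term. By Lemma 1, the integrated error is $\tilde O(1)$.

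Admitting hulls that contain $0$ costs another $\tilde O(1)$, as in (7). Rotation invariance then identifies the sum of clusters with $\int_0^tB(\eta)|_{\alpha=\alpha(x_0)}\,dx_0$. Equation (15) completes the proof of Theorem 3. ∎

## VII. Discussion

The cancellations found in [2–4] follow from the form of $F$: at $L$ loops, the only term of $\ln\mathcal D_\eta(t)$ growing linearly in time is proportional to $\eta^{L+2}$.

The first such term can be checked directly. The two-loop diagram has $S=(T_1+T_2)(T_2+T_3)(T_1+T_3)$, and
$$
\int_{\mathbb R_+^3}e^{-S}dT=\frac16\int_0^\infty\frac{du}u\ln\frac{1+u}{|1-u|}=\frac{\pi^2}{12}.
$$
At $h=1/2\pi$ it contributes $\alpha t\eta^4/12$, in agreement with (3). Logarithmic corrections appear already at two loops [3]. We have not determined them at higher orders.

Theorem 3 needs a velocity bounded away from zero. It says nothing about periodic driving, where interference changes the absorption rate at two loops [3].

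## Appendix A: Bounds on the diagrams

### 1. Inverted lines

Call two lines *inverted*, written $i\sim j$, if the route passes them in the order opposite to the natural one. Then
$$
\xi_i=\sum_{j\sim i,\,j<i}T_j-\sum_{j\sim i,\,j>i}T_j .
$$
Since $f$ preserves measure, $S=2\int x\,\xi\,dx$. Writing $x_i$ for the midpoint of line $i$, we obtain a continuous form of the Durbin–Stuart identity for rank correlations:
$$
S=2\sum_{i<j,\ i\sim j}T_iT_j(x_j-x_i)\ \ge\sum_{i<j,\ i\sim j}T_iT_j(T_i+T_j).
$$
Together with $S=\sum_iT_i\xi_i^2$, this gives
$$
|\xi_i|\le\min\big(\sqrt{S/T_i},\,S/T_i^2\big),\qquad T_i|\xi_i|\le S^{2/3},\qquad T_j\le S/T_i^2\ \text{ if } i\sim j.\tag{A1}
$$

**Lemma 4.** *Mark $j\ge1$ lines of a diagram, no two of them inverted. They cut $X$ into $j+1$ groups of consecutive points. If no group is invariant under $\tau$, then at least $j+1-\varepsilon$ lines are inverted with a marked line.*

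*Proof.* First let $\varepsilon=0$. Regard the chords as the vertices of a graph and the lines as its edges. This graph has no loops, since the route could never enter a line joining the two ends of one chord.

The marked lines cut the natural order of the other lines into stretches $A_0,\dots,A_j$, and cut their route order into stretches $A'_0,\dots,A'_j$. The trails $A_k$ and $A'_k$ have the same end vertices, so their symmetric difference has even degree at every vertex. It is therefore empty or has at least two edges.

Suppose that it is empty, and take $x$ in the $k$th group. The interval ending at $x$ belongs to the $k$th stretch or immediately precedes it. The next interval on the route starts at $\tau(x)$, and belongs to the same stretch or immediately follows it. So $\tau(x)$ is in the $k$th group, contrary to the hypothesis.

Thus all $j+1$ symmetric differences have at least two edges. A line that occurs in one of them occurs in exactly two and is inverted with a marked line. This proves the case $\varepsilon=0$.

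In general, split each vertex $x_1\to x_2\to\dots\to x_k\to x_1$ as follows. Replace each of $x_2,\dots,x_{k-1}$ by two adjacent points $x_i'<x_i''$. Put $x_1'=x_1$ and $x_k''=x_k$, and join $x_i'$ to $x_{i+1}''$ by a chord for $1\le i<k$.

The route takes the old lines in the same order, and passes through the $k-2$ new lines on its way from $x_k$ to $x_1$. We get a chord diagram that satisfies the hypothesis and has $\varepsilon$ new lines. ∎

### 2. Convergence of $K^{(\sigma)}$

Consider the $k$th term in (5). By (A1),
$$
|\xi_i|\le(1+S)\min(T_i^{-1/2},T_i^{-2}).
$$
The minimum is integrable in $T_i$, and all powers of $S$ are absorbed by $e^{-S}$. This settles the region $T_k\le1$.

By irreducibility and Lemma 4, at least two lines $j$ are inverted with line $k$. For two of them, multiply the bound by $(S/T_jT_k^2)^{1/3}\ge1$. The bound remains integrable in $T_j$, and we gain the factor $T_k^{-4/3}$, which is integrable on $T_k\ge1$. ∎

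### 3. Proof of Lemma 1

We first show that, for $1\le R\le t$,
$$
\int_{S\le M,\ R\le\ell\le2R}\ \prod_i(1+|\xi_i|)\,dT=\tilde O(R^{\varepsilon-1}).\tag{A2}
$$
Call a line *long* if $T_i>M$. By (A1), no two long lines are inverted, and $|\xi_i|\le1$ on them.

For a short line we integrate the bound $1+\sqrt{M/T_i}$ and get at most $3M$. If the line is inverted with a long line of length $T$, then $T_i\le M/T^2$, and we get at most $3M/T$. If there are no long lines, then $R\le pM$ and (A2) follows.

Otherwise, fix the set of long lines and their ordering $T_{(1)}\ge\dots\ge T_{(m)}$, and put $T_{(m+1)}=1$. Let $n_j$ be the number of lines inverted with one of the $j$ longest. In a connected diagram no proper group of consecutive points is invariant, so $n_j\ge j+1-\varepsilon$ by Lemma 4. Integration over the short lines gives at most
$$
(3M)^p\prod_{j=1}^m\Big(\frac{T_{(j+1)}}{T_{(j)}}\Big)^{n_j}\le(3M)^p\;T_{(1)}^{\,\varepsilon-1}\prod_{j=1}^m\frac1{T_{(j)}}.
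$$
Here $R/p\le T_{(1)}\le2R$, and the remaining integrals give powers of $\ln2R$. This proves (A2).

Summing (A2) over dyadic $R\le t$ proves Lemma 1 in the region $\ell\ge1$. In the region $\ell\le1$ we have $|\xi_i|\le1$, and the measure is proportional to $\ell^{p-2}d\ell$. The integrand is bounded by $C\ell^{-p/2}$ if $\varepsilon>0$, when $p\ge3$, and by $C\ell^{-(p+1)/2}$ if $\varepsilon=0$, when $p\ge4$. Both integrals converge. ∎

## Appendix B: Cluster expansion

We adapt the standard Mayer expansion [11]. Give the $i$th weight its own argument $\zeta_i$, and let $\nabla_{ji}$ be the forward difference in $\zeta_i$ with step $\xi_{c_jc_i}$. Define the commuting operators
$$
\gamma_{ij}=\mathbf 1[c_i,c_j\text{ compatible}]\,(1+\nabla_{ij})(1+\nabla_{ji})-1 .
$$
The integrand of $\Xi[w]$ is $\prod_{i<j}(1+\gamma_{ij})\prod_iw(c_i;\zeta_i)$, evaluated at $\zeta_i=\eta$. Expand it over graphs on $\{1,\dots,m\}$. Each term factorizes over the connected components of its graph, so the exponential formula gives
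$$
\ln\Xi[w]=\sum_{m\ge1}\frac1{m!}\int U\,dc_1\cdots dc_m,\qquad U=\sum_{G\text{ connected}}\ \prod_{ij\in G}\gamma_{ij}\prod_iw(c_i;\zeta_i)\Big|_{\zeta_i=\eta}.\tag{B1}
$$
At a fixed order in $h$, only finitely many values of $m$ and finitely many types occur.

Each $\gamma_{ij}$ is $-1$, zero, or a single difference operator. By (A1), $|\xi_{c_jc_i}|\le\sqrt{M/\ell(c_i)}$. Hence, for large $t$, all shifted arguments lie in the range used in the definition of domination.

Put $J_{ij}=1$ for an incompatible pair, and $J_{ij}=\min(1,|\xi_{c_ic_j}|+|\xi_{c_jc_i}|)$ otherwise. Estimate differences with steps below one by derivatives, and the others by the triangle inequality. The function $U$ is multilinear in the $m$ weights. If the $i$th weight is dominated by $u_i$, keeping a spanning tree of each $G$ gives
$$
U=\tilde O\Big(\prod_iu_i(c_i)\sum_{\text{trees}}\ \prod_{ij}J_{ij}\Big).\tag{B2}
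$$

Fix $c_i$ and the shape of $c_j$, and integrate over the position of $c_j$. If the pair is incompatible, some point of $c_i$ lies in the hull of $c_j$. These positions have measure at most $C\ell(c_j)$. The compatible positions contribute at most $\int|\xi_{c_i}|+\int|\xi_{c_j}|\le CM$, by (A1). Lemma 1 therefore gives
$$
\int J_{ij}\,\bar w(c_j)\,dc_j=\tilde O(1),
$$
uniformly in $c_i$. For pinned $c_j$ the same bound follows from $J_{ij}\le1$.

We may thus root a tree at any polymer and integrate out the others, leaves first, at a cost $\tilde O(1)$. Integrating $\bar w$ over the root gives $\ln\Xi[w]=\tilde O(t)$. For the difference, replace $w$ by $w'$ in one factor at a time and root the tree at that factor. This proves Lemma 2. ∎

## Appendix C: Summation of the series on a circle

### 1. Commuting operators

Take distinct complex numbers $z_1,\dots,z_n,z'_1,\dots,z'_n$, and a space with basis $|\sigma\rangle$, $\sigma\in S_n$. Permutations act by $\tau|\sigma\rangle=|\sigma\tau^{-1}\rangle$, and $P_{kl}$ denotes a transposition. Put $\hat z_k|\sigma\rangle=z'_{\sigma(k)}|\sigma\rangle$ and $\delta_k=\hat z_k-z_k$, so that $P_{kl}\hat z_l=\hat z_kP_{kl}$. Define
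$$
G_k=\frac N{\delta_k}+\sum_{l\ne k}P_{kl}\Big(\frac1{\hat z_l-z_k}-\frac1{z_l-z_k}\Big).
$$

Gaudin's theorem [7] concerns a tensor product of $\mathfrak{gl}_N$ modules placed at distinct points $x_a$. It states that the operators $\sum_{b\ne a}\Omega_{ab}/(x_a-x_b)$ commute, where $\Omega_{ab}=\sum_{ij}E^{(a)}_{ij}E^{(b)}_{ji}$.

Place vector modules at the $z_k$ and their duals at the $z'_j$. Identify $|\sigma\rangle$ with the invariant tensor pairing vector factor $k$ with dual factor $\sigma(k)$. These tensors are independent for $N\ge n$.

Between vector factors $k$ and $l$, the operator $\Omega$ is $P_{kl}$. Between vector factor $k$ and dual factor $\sigma(l)$, it sends $|\sigma\rangle$ to $-P_{kl}|\sigma\rangle$ if $l\ne k$, and to $-N|\sigma\rangle$ if $l=k$. So the $G_k$ are Gaudin operators. Their commutators are polynomial in $N$ and hence vanish identically. From now on, $1/N$ is a formal variable.

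Let $\Pi_I$ be the sum of all permutations of a subset $I$, and let $(N)_r=N(N+1)\cdots(N+r-1)$. Define $\mathcal T(z)$ and the operators $R_k$ by
$$
\mathcal T(z)=\sum_I\frac{\Pi_I}{(N)_{|I|}}\prod_{k\in I}\frac{\delta_k}{z_k-z}=1+\sum_k\frac{R_k}{z_k-z}.
$$
We claim that
$$
R_kG_k=1+\sum_{l\ne k}\frac{R_l}{z_l-z_k}.\tag{C1}
$$

Fix $k$, let $I$ run over subsets not containing $k$, and put $Y_l=\delta_l/(z_l-z_k)$ and $Y_I=\prod_{l\in I}Y_l$. Then
$$
R_k=\sum_I\frac{\Pi_{I\cup k}}{(N)_{|I|+1}}Y_I\,\delta_k,\qquad \delta_kG_k=N-\sum_{l\ne k}P_{kl}Y_l.\tag{C2}
$$
In the product $R_kG_k$ we use
$$
\Pi_{I\cup k}Y_IP_{kl}Y_l=\begin{cases}\Pi_{I\cup k}Y_I\Big(\dfrac{\delta_k}{z_l-z_k}-1\Big),&l\in I,\\[2mm] P_{kl}\,\Pi_{I\cup l}Y_{I\cup l},&l\notin I.\end{cases}
$$
Collect the terms of the second kind by the set $I'=I\cup l$, using $\sum_{l\in I'}P_{kl}\Pi_{I'}=\Pi_{I'\cup k}-\Pi_{I'}$. Since $(N)_{r+1}=(N+r)(N)_r$, the result is
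$$
R_kG_k=\sum_I\frac{\Pi_I}{(N)_{|I|}}Y_I-\sum_I\frac{\Pi_{I\cup k}}{(N)_{|I|+1}}Y_I\sum_{l\in I}\frac{\delta_k}{z_l-z_k}.
$$
This is the constant term of the Laurent expansion of $\mathcal T$ at $z_k$, which proves (C1).

At $1/N=0$, the operators $G_k/N=1/\delta_k$ have simple joint spectrum. So there is a unique basis of joint eigenvectors $\Psi_\sigma=|\sigma\rangle+O(1/N)$, each normalized to have coefficients summing to one.

Applied to $\Psi_\sigma$, (C1) is a linear system for the vectors $R_k\Psi_\sigma$, with scalar coefficients and right side $\Psi_\sigma$. Its matrix is invertible, because the diagonal entries have order $N$ and the others have order one. Hence $\mathcal T(z)$ is diagonal in this basis.

### 2. Points at roots of unity

Take $\omega=e^{-2\pi i/n}$, $z_k=\omega^k$ and $z'_j=e^{i\pi/n}\omega^j$, with indices modulo $n$. Put $u_k=\hat z_k/z_k$ and
$$
\mathcal T_\pm=\sum_I\frac{\Pi_I}{(N)_{|I|}}\prod_{k\in I}(u_k^{\pm1}-1).
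$$
Here $\mathcal T_+=\mathcal T(0)$, and $\mathcal T_-$ is obtained by inverting all the points. Inversion replaces $z_kG_k$ by $-z_kG_k-N$. So both operators are diagonal in the basis $\Psi_\sigma$.

Define the rotation $\Theta|\sigma\rangle=|\sigma'\rangle$, where $\sigma'(k+1)=\sigma(k)+1$. It conjugates $u_k$ to $u_{k+1}$, and $z_kG_k$ to $z_{k+1}G_{k+1}$. Therefore $\Theta\Psi_\sigma=\Psi_{\sigma'}$. For integers $m_\pm\ge0$, only the $n$ shifts $\sigma(k)=k+j$ contribute to
$$
Z_n=\frac1n\operatorname{Tr}\big(\Theta\,\mathcal T_+^{m_+}\mathcal T_-^{m_-}\big).
$$

Let $\Psi$ be the eigenvector of such a shift, and put $u=e^{i\pi/n}\omega^j$. The eigenvalue of $z_kG_k$ on $\Psi$ does not depend on $k$. Write it as $N/(s-1)$, where $s=u+O(1/N)$, and put $y_\pm=s^{\pm1}-1$. Inversion of the points replaces $s$ by $1/s$. We need the elementary sums
$$
\sum_{l\ne k}\Big(\frac{z_l}{z_k}\Big)^{i}\frac{z_l}{z_l-z_k}=\frac{n-1}2-i=:Nv_i,\qquad 0\le i<n.
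$$
The case $i=0$ shows that (C1) is solved by $R_k\Psi=z_k[N/y_+-(n-1)/2]^{-1}\Psi$. The eigenvalues of $\mathcal T_\pm$ are thus
$$
\Lambda_\pm=\frac{2N+(n+1)y_\pm}{2N-(n-1)y_\pm}.\tag{C3}
$$

To find $s$, let $\mu_i$ be the sum of the coefficients of $u_k^i\Psi$. It does not depend on $k$, and $\mu_0=1$, $\mu_n=u^n$. Multiply the second identity in (C2) on the left by $u_k^i$, apply it to $\Psi$, and sum the coefficients. This gives $(1/y_++v_i)(\mu_{i+1}-\mu_i)=\mu_i$. Multiplying the ratios $\mu_{i+1}/\mu_i$ and taking the $n$th root, we obtain
$$
u=s\exp\Big(\frac1n\sum_{i=0}^{n-1}\ln\frac{1-v_iy_-}{1+v_iy_+}\Big).\tag{C4}
$$

### 3. Continuum limit

Set $1/N=ht/n$, and let $n\to\infty$ at each fixed order in $h$. We compute the limit of $Z_n$ in two ways.

*From the eigenvalues.* The coefficients of (C3), of (C4), and of the inverse series $s(u)$ are Laurent polynomials of bounded degree, and they converge. We have $\Lambda_\pm\to e^{ht\,g_\pm}$. The average over the $n$ values of $u$ becomes the average over the unit circle. The $v_i$ fill the interval $[-ht/2,ht/2]$ uniformly, so in the limit
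$$
\frac{d\ln u}{d\ln s}=\frac1{ht}\int_{-ht/2}^{ht/2}\frac{dv}{(1-vy_-)(1+vy_+)}=\frac{g_++g_-}{y_++y_-}.
$$
Changing variables to $s=e^{i\kappa\zeta}$ gives the right side of (9), with $a_\pm=hm_\pm$.

*In the basis $|\sigma\rangle$.* For a permutation $\tau$, the equality $\Theta\tau|\sigma\rangle=|\sigma\rangle$ means that
$$
\sigma(\tau(k)+1)=\sigma(k)+1 .
$$
It has $n$ solutions, differing by a constant, if $k\mapsto\tau(k)+1$ is a single cycle, and none otherwise.

Identify site $k$ with the cell of $\mathbb T$ of length $t/n$ ending at $x=kt/n$. The condition then says that the route covers the circle and that $\sigma$ records its passage times. Moreover, $u_k=e^{i\pi/n}e^{i\kappa\zeta(x-)}$.

Expand the product of the $\mathcal T_\pm$ to order $N^{-r}$. Each term is a permutation times a bounded diagonal operator, so its trace with $\Theta$ is $O(n)$. Terms involving fewer than $r$ distinct sites therefore contribute $O(1/n)$ to $Z_n$.

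The remaining terms use disjoint subsets $I$ and the leading power of each $(N)_{|I|}$. Such a term is specified by $r$ sites, a permutation of them, and an assignment of each cycle to one of the $m_++m_-$ factors. After summing over assignments, a cycle $v$ carries the weight
$$
N^{-|v|}\sum_\pm m_\pm\prod_{k\in v}(u_k^{\pm1}-1).
$$
The sums over sites are Riemann sums, and the $n$ solutions $\sigma$ supply the average $\langle\cdot\rangle$. Cycles of length one exponentiate to $\exp\int V_1$, and longer cycles give the vertices $h^{|v|-1}V_{|v|}$. The limit is (8), with $a_\pm=hm_\pm$.

Both sides of (9) are formal series in $h,a_+,a_-$. After the substitution $a_\pm=hm_\pm$, their parts of total degree $r$ are $h^r$ times polynomials in $m_\pm$. These polynomials agree at all nonnegative integers, so the two series coincide. Each coefficient of $h^L$ is entire in $a_\pm$, and Lemma 3 follows. ∎
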